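\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath,amsfonts}
\usepackage[square]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbb R}
\newcommand{\symm}{\mathbf S}
\newcommand{\idm}{\mathbf I}
\newcommand{\perm}{\mathcal P}
\newcommand{\K}{\mathcal K}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}
\DeclareMathOperator{\Tr}{\mathbf{Tr}}
\DeclareMathOperator{\diag}{\mathbf{diag}}
\DeclareMathOperator{\vect}{\mathbf{vec}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Prob}{\mathbf{Prob}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Bin}{Bin}
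\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\dist}{dist}

\title{Limits of Semidefinite Relaxations for Permutation Problems with Gaussian Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Relaxations for seriation and point set alignment optimize a quadratic form $\Tr(Y^T\Pi^TM\Pi Y)$ over permutation matrices $\Pi$, where the weights $Y\in\reals^{n\times p}$ are fixed and $M$ is the data. We determine how well semidefinite programs can approximate the maximum of this form for $M\succeq0$, when $Y$ is standard Gaussian and $p\le n$. With high probability, for all $n^4\le R\le e^n$, the best worst-case gap of a relaxation of size $R$ is $\min\{p,\,n/p,\,\sqrt{n/\log R}\}$, up to polylogarithmic factors in $n$. The lower bound is unconditional, and it allows the constraints to depend arbitrarily on $Y$, though not on $M$. The three terms are attained by a relaxation on permutation vectors, a spectral bound and a linear program on permutation matrices. In particular, the $O(\sqrt n)$ ratio of Fogel, Jenatton, Bach and d'Aspremont for maximizing a Euclidean norm over permutation matrices can be lowered to $O(n^{1/4})$, and no polynomial size relaxation has a smaller exponent on all such norms.
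\end{abstract}

\maketitle

\section{Introduction}

We ask how accurate a convex relaxation of a permutation problem can be, given a bound on its size. We are given a weight matrix $Y\in\reals^{n\times p}$, whose rows describe $n$ positions, and a positive semidefinite matrix $M$ on $n$ items. The items are assigned to the positions by solving
\begin{equation}\label{eq:pb}
\begin{array}{ll}
\mbox{maximize} & f(M,\Pi)\triangleq\Tr(Y^T\Pi^TM\Pi Y)\\
\mbox{subject to} & \Pi\in\perm,
\end{array}
\end{equation}
where $\perm$ is the set of permutation matrices. If $M=B^TB$, the objective is $\|B\Pi Y\|_F^2$, so~\eqref{eq:pb} pairs up two point clouds so that their cross-covariance is as large as possible.

This objective is central to the work of \citet{Foge13} on seriation. When $Y=g=(1,\ldots,n)^T$ and $M$ is a Laplacian, minimizing it is the 2-SUM problem. They replace $g$ by a randomly generated matrix with $p$ columns, and a shift of the objective turns the problem into convex maximization. They then prove that a semidefinite relaxation on permutation matrices approximates the square root of the optimum within $O(\sqrt n)$, by a rounding argument that uses only convexity. They also point out that formulations on permutation vectors can have much better guarantees. Such formulations are built for one choice of weights, as are the sorting network relaxations of \citep{Goem15,Lim14}. To know how far these guarantees can be pushed, one therefore needs a lower bound for relaxations that are {\em tailored to $Y$}.

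Among related problems, convex quadratic maximization has relaxations with constant gap over the hypercube \citep{Nest98} and over the orthogonal group \citep{Naor14}. Over permutations, \citet{Bers08} approximate norms within factors that depend on the dimension of the image. For quadratic assignment with {\em entrywise nonnegative} data, the linear program of \citet{Adam94} has gap $\sqrt n$ up to logarithms \citep{Naga09,Maka14}. That lower bound concerns a single program, and a different class of objectives. Lower bounds against arbitrary semidefinite programs were obtained for constraint satisfaction by \citet{Lee15}. Exponential bounds were proved recently for the matching polytope \citep{Open26} and, up to logarithms in the exponent, for constraint satisfaction \citep{Koth26}, see also \citep{Boun26}. To our knowledge, none of these works determines the best gap for~\eqref{eq:pb}.

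We answer this question for standard Gaussian weights with $p\le n$. With high probability over $Y$, and for all $n^4\le R\le e^n$, the smallest gap of a semidefinite relaxation of size $R$ whose constraints do not depend on $M$ is
\begin{equation}\label{eq:Gamma}
\Gamma(n,p,R)\triangleq\min\left\{p,\ \frac np,\ \sqrt{\frac n{\log R}}\right\},
\end{equation}
up to polylogarithmic factors in $n$. Each term comes from a simple relaxation, and our main result is that nothing else does substantially better. For example, when $p=n^{1/4}$, a program of size $2n$ has gap $O(n^{1/4})$. This exponent cannot be lowered by any program of size up to $e^{\sqrt n}$, and it starts to drop right after. Taking $p\approx\sqrt n$ shows that the best exponent at polynomial size, for general convex quadratic objectives and on the square root scale of \citep{Foge13}, is exactly $1/4$. The assumption on $Y$ matters: for $Y=g$ we show that~\eqref{eq:pb} has constant gap, and we make no claim on the multiplicative approximability of 2-SUM.

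The lower bound plants a good permutation in a random instance, in a way that low degree polynomials cannot detect. This strategy comes from work on sums of squares and certification \citep{Bara16,Hopk17,Band20}. We combine it with the fact that noise brings a positive semidefinite matrix function close to a positive semidefinite polynomial. That principle is proved on the Boolean cube in \citep[Th.\,3.4]{Boun26}, and a related theorem appears in \citep{Open26}. The new ingredient is a bound on the planted model that holds for a fixed $Y$, against arbitrary functions of $Y$ and $\Pi$. It follows from counting square roots in the symmetric group.

Section~\ref{s:model} defines relaxations and states the main theorem. Section~\ref{s:upper} describes the three relaxations behind~\eqref{eq:Gamma}, and Section~\ref{s:lower} proves the lower bound. In Section~\ref{s:apps} we apply these results to the programs of \citep{Foge13}. The Appendix proves the Gaussian smoothing result that we need.

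\subsection*{Notation.}
We write $\symm_R$ for the symmetric matrices of order $R$, $\symm_R^+$ for the positive semidefinite ones, and $\mathcal D$ for the doubly stochastic matrices, which form the convex hull of $\perm$. We set $P_0=\ones\ones^T/n$ and $P=\idm-P_0$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a random matrix or scalar $F$, we let $\|F\|_{L^q}=(\E\|F\|_F^q)^{1/q}$. Functions on a Euclidean space are integrated against the standard Gaussian measure, and functions on $\perm$ against the uniform probability measure. We write $\Sym^kA$ for the restriction of $A^{\otimes k}$ to symmetric tensors. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\section{Relaxations, size \& gap}\label{s:model}

Fix $Y$ and let $\OPT(M)$ be the optimal value of~\eqref{eq:pb}. We use the notion of relaxation from \citep{Lee15}.

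\begin{definition}\label{def:relax}{\bf (Relaxations)}
A relaxation of size $R$ consists of an affine subspace $\mathcal L\subseteq\symm_R$, points $X_\Pi\in\mathcal L\cap\symm_R^+$ for $\Pi\in\perm$, and affine functions $w_M$ for $M\succeq0$, such that $w_M(X_\Pi)=f(M,\Pi)$ for all $M$ and $\Pi$. Its value is
\[
\SDP(M)=\sup\{w_M(X):X\in\mathcal L\cap\symm_R^+\}.
\]
Its gap is the least $\gamma$ such that $\SDP(M)\le\gamma\,\OPT(M)$ for all $M\succeq0$. We write $\gamma_Y(R)$ for the infimum of the gaps of relaxations of size at most $R$.
\end{definition}

All these objects may depend on $Y$ in any way, and no symmetry is assumed. A linear program with $R$ inequalities has size $R$. The map $M\mapsto w_M$ is also arbitrary. The definition thus covers data dependent quadratic regularizers that vanish on permutations, such as those in \citep{Foge13,Dym17} once their constant value is subtracted, because the resulting convex programs over $\mathcal D$ lift to size $O(n^2)$.

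\begin{theorem}\label{th:main}
Let $n$ be larger than an absolute constant, let $1\le p\le n$, and let $Y\in\reals^{n\times p}$ have independent $\mathcal N(0,1)$ entries. With probability at least $1-1/n$, simultaneously for all $n^4\le R\le e^n$,
\[
\frac{c\,\Gamma(n,p,R)}{\log n\,(\log\log R)^3}\ \le\ \gamma_Y(R)\ \le\ C\,\Gamma(n,p,R)\log n .
\]
\end{theorem}

We will use the following properties of $Y$, where $y$ denotes its first column.
\begin{enumerate}
\item[(Y1)] $\|Y\|\le3\sqrt n$, and every column of $Y$ has squared norm at least $n/2$.
\item[(Y2)] Every row of $PY$ has squared norm at most $C(p+\log n)$, and $\|Py\|_1\ge n/2$.
\item[(Y3)] If $p\ge\sqrt n$, then $\|PY\|_F^2\ge(n-1)p/2$ and $\|P_0Y\|_F^2\ge p/2$.
\end{enumerate}
By Gaussian concentration and $\chi^2$ tail bounds, they hold together with probability $1-O(n^{-2})$.

\section{Convex relaxations}\label{s:upper}

We present three relaxations, from the cheapest to the most expensive. Throughout, $M=B^TB$ and $\OPT=\OPT(M)$. By convexity, $\|BSY\|_F^2\le\OPT$ for every $S\in\mathcal D$.

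\subsection{Spectral bound}
The objective of~\eqref{eq:pb} is $\Tr(MX)$ with $X=\Pi YY^T\Pi^T$. The first relaxation only remembers the largest eigenvalue of this matrix.

\begin{proposition}\label{prop:spec}
Maximizing $\Tr(MX)$ subject to $X\preceq\|Y\|^2\idm$ is a relaxation of size $n$. If $p\ge\sqrt n$ and {\em (Y1), (Y3)} hold, its gap is at most $18n/p$.
\end{proposition}
\begin{proof}
The value is at most $9n\Tr M$. On the other hand,
\[
\E_\Pi\Pi YY^T\Pi^T=\frac{\|PY\|_F^2}{n-1}P+\|P_0Y\|_F^2P_0\succeq\frac p2\idm,
\]
so $\OPT\ge(p/2)\Tr M$.
\end{proof}

\subsection{SDP relaxation \& permutation vectors}
When $p$ is small, we compare the permutations of one column with a hypercube. We use the theorem of \citet{Nest98}: if $M',X\succeq0$ and $X_{ii}\le1$ for all $i$, then $\Tr(M'X)\le\frac\pi2\max_{s\in\{\pm1\}^n}s^TM's$.

\begin{proposition}\label{prop:vec}
Let $r$ be the largest row norm of $PY$, and suppose $\nu=\|Py\|_1/n>0$. The relaxation
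\[
\begin{array}{ll}
\mbox{\rm maximize} & \Tr(MX)\\
\mbox{\rm subject to} & (PXP)_{ii}\le r^2,\quad i=1,\ldots,n,\\
& \ones^TX\ones=\|Y^T\ones\|_2^2,\quad X\succeq0,
\end{array}
\]
has size $2n$ and gap at most $2+64\pi r^2/\nu^2$.
\end{proposition}
\begin{proof}
The matrices $\Pi YY^T\Pi^T$ are feasible. Every feasible $X$ satisfies $X\preceq2PXP+2P_0XP_0$ and $P_0XP_0=P_0YY^TP_0$. Since $P_0\in\mathcal D$, Nesterov's theorem gives
\[
\Tr(MX)\le2\,\OPT+\pi r^2\max_{s\in\{\pm1\}^n}\|BPs\|_2^2 .
\]
Suppose $s$ has $k$ positive entries, where $0<k<n$ as otherwise $Ps=0$. Let $\sigma_k$ be the sum of the $k$ largest entries of $Py$. This sequence is concave, vanishes at $0$ and $n$, and has maximum $n\nu/2$. Hence
\[
\Delta\triangleq\frac{\sigma_k}k+\frac{\sigma_k}{n-k}\ge\frac\nu2 .
\]
Let $S\in\mathcal D$ be the average of the permutations that move the $k$ largest entries of $y$ to the positions where $s_i=1$. Then $Sy=P_0y+(\Delta/2)Ps$, so $\|BPs\|_2\le4\sqrt{\OPT}/\Delta\le8\sqrt{\OPT}/\nu$.
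\end{proof}

Under (Y2) this gap is $O(p+\log n)$. For $Y=g$ we have $r\le2\nu$, and the gap is bounded by a constant.

\subsection{LP relaxations \& permutation matrices}
The last relaxation ignores $Y$, and applies to any objective $\|V(\Pi)\|_2^2$ where $V$ is a linear map from $\reals^{n\times n}$ to a Euclidean space. Write $E_e$ for the matrix with a single one in entry $e$. A {\em matching} is a set of entries with no two in the same row or column. For $1\le t<n$, we introduce a variable $x_\mu\ge0$ for each matching with $|\mu|\le t+1$, set $x_\mu=0$ for sets that are not matchings, and solve
\begin{equation}\label{eq:lp}
\begin{array}{ll}
\mbox{maximize} & \sum_{e,e'}x_{\{e,e'\}}\langle V(E_e),V(E_{e'})\rangle\\
\mbox{subject to} & x_\emptyset=1,\quad\sum_{e\in\ell}x_{\mu\cup\{e\}}=x_\mu\quad\mbox{for all $|\mu|\le t$ and all rows and columns $\ell$.}
\end{array}
\end{equation}
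This is the hierarchy of \citet{Sher90}, and $t=1$ is the program of \citet{Adam94}. Our analysis samples rows as in \citep{Aror02}, and balances the result against the diagonal of the objective, as \citet{Chan16} do for sparse PCA.

\begin{proposition}\label{prop:lp}
Problem~\eqref{eq:lp} has size at most $n^{2t+2}$, and its value is at most $21\sqrt{n/t}\,\max_{\Pi\in\perm}\|V(\Pi)\|_2^2$.
\end{proposition}
\begin{proof}
There are at most $n^{2t+2}$ sets of at most $t+1$ entries. Write $\OPT$ for the maximum, and let $V_0(S)=V(PSP)$ and $v_e=V_0(E_e)$. For $S\in\mathcal D$ we have $V(S)=V(P_0)+V_0(S)$, so $\|V_0(S)\|_2\le2\sqrt{\OPT}$.

If $S$ is the indicator matrix of a matching, the entries of $PSP$ are at least $-2/n$. Thus $P_0+PSP/2\in\mathcal D$ and $\|V_0(S)\|_2\le4\sqrt{\OPT}$. When $S$ is a uniformly random subset of the support of $\Pi$, we have $\E\|V_0(S)\|_2^2\ge\frac14\sum_e\Pi_e\|v_e\|_2^2$. For a feasible $x$, the matrix $\bar x=(x_{\{e\}})_e$ lies in $\mathcal D$, and we deduce that
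\[
\sum_e\bar x_e\|v_e\|_2^2\le64\,\OPT .
\]

If $|\mu|\le t$ and $x_\mu>0$, the matrix $x^\mu=(x_{\mu\cup\{e\}}/x_\mu)_e$ is doubly stochastic. Using this for $|\mu|=1$ in each of the two summations, the objective of~\eqref{eq:lp} becomes
\[
\|V(P_0)\|_2^2+2\langle V(P_0),V_0(\bar x)\rangle+\lambda,\qquad\lambda\triangleq\sum_{e,e'}x_{\{e,e'\}}\langle v_e,v_{e'}\rangle .
\]
The first two terms add up to at most $\|V(\bar x)\|_2^2\le\OPT$, and we may assume $\lambda>0$.

The constraints define consistent distributions on the matchings of any $t+1$ or fewer rows. Draw $t$ rows uniformly with replacement, then draw a matching $\mu$ of these rows with probability $x_\mu$. Let $e_j$ be its entry in the $j$-th sampled row, and $u=(n/t)\sum_{j}v_{e_j}$. By consistency,
\[
\E\langle u,V_0(x^\mu)\rangle=\lambda,\qquad\E\|u\|_2^2=\frac nt\sum_e\bar x_e\|v_e\|_2^2+\Big(1-\frac1t\Big)\lambda .
\]
Cauchy--Schwarz gives $\lambda^2\le4\,\OPT\,(64(n/t)\OPT+\lambda)$, hence $\lambda\le(4+16\sqrt{n/t})\OPT$.
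\end{proof}

These three propositions prove the upper bound in Theorem~\ref{th:main}. Indeed, for $R\ge n^4$ we can take $t=\lfloor\log R/(2\log n)\rfloor-1\ge\log R/(6\log n)$, and the term $n/p$ in~\eqref{eq:Gamma} is only needed when $p\ge\sqrt n$.

\section{Lower bounds}\label{s:lower}

Every gap is at least one, so we may assume $p\ge2$. The hard instances are $M=B^TB$, with $B\in\reals^{d\times n}$ standard Gaussian and $d=2\lceil n/p\rceil$. A relaxation with a small gap certifies that most of these instances have a small optimum. We will turn its certificates into a low degree polynomial in $B$, then evaluate this polynomial on instances whose optimum is large.

\subsection{Random instances \& certificates}
We first bound the optimum.

\begin{lemma}\label{lem:null}
Let $\beta=1000\,n^2\log n$. If {\em (Y1)} holds and $n$ is large, then $\|(\OPT(B^TB)-\beta)_+\|_{L^2}\le n^{-2}$.
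\end{lemma}
\begin{proof}
For each $\Pi$, the function $B\mapsto\|B\Pi Y\|_F$ is $3\sqrt n$-Lipschitz. Its mean is at most $\sqrt{dp}\,\|Y\|\le6n$, because $dp\le4n$. For $v\ge\beta$ we have $\sqrt v-6n\ge\sqrt v/2$, so Gaussian concentration gives
\[
\Prob[\OPT(B^TB)>v]\le n!\,e^{-v/(72n)}\le e^{-v/(144n)}.
\]
Integrating, $\E(\OPT(B^TB)-\beta)_+^2\le2(144n)^2e^{-\beta/(144n)}\le n^{-4}$.
\end{proof}

The next lemma is the usual factorization of a slack matrix \citep{Gouv13}, with a rescaling in the spirit of \citep{Brie15}.

\begin{lemma}\label{lem:fact}
For any relaxation of size $R$, there are $R'\le R+1$ and matrices $Z_\Pi\in\symm_{R'}^+$ with $\Tr Z_\Pi\le R'$ such that, whenever $\tau\ge\SDP(M)$, the equations
\begin{equation}\label{eq:fact}
\tau-f(M,\Pi)=\Tr(QZ_\Pi),\qquad\Pi\in\perm,
\end{equation}
have a solution $Q\succeq0$. Every such solution satisfies $\Tr Q\le\tau$.
\end{lemma}
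\begin{proof}
After restricting to the smallest face of $\symm_R^+$ containing the feasible set, we can assume that $\mathcal L$ contains a positive definite matrix. By strong duality, $\tau-w_M(X)=\Tr(Q_0X)+s$ on $\mathcal L$, for some $Q_0\succeq0$ and $s\ge0$. This gives~\eqref{eq:fact} with $Z_\Pi=X_\Pi\oplus1$ and $Q=Q_0\oplus s$.

Compress these matrices to the span of the ranges of the $Z_\Pi$, of dimension $R'$. Let $\bar Z\succ0$ maximize the determinant over the convex hull of the $Z_\Pi$. Replacing $Z_\Pi$ by $\bar Z^{-1/2}Z_\Pi\bar Z^{-1/2}$ and $Q$ by $\bar Z^{1/2}Q\bar Z^{1/2}$, we can assume $\bar Z=\idm$. First order optimality then reads $\Tr(Z_\Pi-\idm)\le0$. Finally, $\Tr Q=\Tr(Q\bar Z)$ is an average of the numbers $\tau-f(M,\Pi)\le\tau$.
\end{proof}

The certificate $Q$ can be a very irregular function of $B$. We smooth it with the Ornstein--Uhlenbeck operator $U_\rho F(x)=\E_\xi F(\rho x+\sqrt{1-\rho^2}\,\xi)$, where $\xi$ is standard Gaussian. The following result is proved in the Appendix.

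\begin{proposition}\label{prop:smooth}
For every integer $N\ge2$, there are an integer $D$ with $N\le D\le CN\log^2N$ and a number $\rho$ with $c/\log N\le\rho<1$ that have the following property. For every square integrable function $Q$ on a Euclidean space with values in $\symm_R^+$, there is a matrix polynomial $S$ of degree at most $D$, positive semidefinite at every point, such that
\[
\|U_\rho Q-S\|_{L^2}\le2\sqrt R\,e^{-N}\|Q\|_{L^2}.
\]
\end{proposition}

\subsection{Planting a permutation}\label{ss:plant}
Fix a degree $D\ge2$. We hide a randomly rotated copy of $\Pi Y$ inside $B$, in a rectangular and weakly correlated version of the Procrustes--Wasserstein model \citep{Even24}.

Let $m$ and $m'$ be the smaller and the larger of $d/2$ and $\lfloor p/2\rfloor$. Let $O$ be the upper left $(d/2)\times\lfloor p/2\rfloor$ block of a Haar unitary matrix of order $m'$, so that $O$ has orthonormal rows or columns. We define
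\[
W=\delta\begin{pmatrix}\operatorname{Re}O&-\operatorname{Im}O\\ \operatorname{Im}O&\operatorname{Re}O\end{pmatrix},\qquad\delta^2=c_1\min\Big\{1,\sqrt{\frac{m'}{mD}}\Big\},
\]
and append a zero column if $p$ is odd, so that $W\in\reals^{d\times p}$. The absolute constant $c_1<1$ is chosen in the next lemma. We have $\|W\|=\delta$, and since $mm'\ge n/3$,
\begin{equation}\label{eq:theta}
\theta\triangleq\|W\|_F^2=2\delta^2m\ge c\min\big\{p,\ n/p,\ \sqrt{n/D}\big\}.
\end{equation}
We use unitary matrices because they make the following traces centered.

\begin{lemma}\label{lem:trace}
Let $W'$ be an independent copy of $W$. If $c_1$ is small enough, then $\|\Tr((WW'^T)^\ell)\|_{L^D}\le32^{-\ell}$ for all $\ell\ge1$.
\end{lemma}
\begin{proof}
The trace equals $2\delta^{2\ell}F$, with $F=\operatorname{Re}\Tr((OO'^*)^\ell)$. Condition on $O'$. The law of $O$ is invariant under multiplication by a complex phase, so $\E F=0$. Since $\|O\|,\|O'\|\le1$ and $\|O'\|_F=\sqrt m$, a telescoping sum shows that $F$ is $\ell\sqrt m$-Lipschitz in the Frobenius norm.

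An $L$-Lipschitz function of a Haar unitary matrix of order $m'$ deviates from its mean by more than $u$ with probability at most $2\exp(-cm'u^2/L^2)$ \citep{Meck13}. Hence, for an absolute constant $C_1\ge1$,
\[
\|2\delta^{2\ell}F\|_{L^D}\le C_1\ell\,\delta^{2\ell}\sqrt{Dm/m'}\le C_1\ell\,c_1^\ell ,
\]
and we take $c_1=1/(64C_1)$.
\end{proof}

The instance planted at $\Pi$ is
\[
B_\Pi=W(\Pi Y)^T+(\idm-WW^T)^{1/2}G,
\]
where $G\in\reals^{d\times n}$ is standard Gaussian and independent of $W$. For fixed $Y$, we define a linear map $\K_Y$ from polynomials of degree at most $D$ on $\reals^{d\times n}$ to functions on $\perm$ by
\[
(\K_Y\phi)(\Pi)=\E_{W,G}\,\phi(B_\Pi).
\]
This map preserves constants and nonnegativity. We write $\|\K_Y\|$ for its norm between the two $L^2$ spaces. The planted permutation has a large objective value.

\begin{lemma}\label{lem:value}
If {\em (Y1)} holds, then $\E_{W,G}\|B_\Pi\Pi Y\|_F^2\ge\theta n^2/4$ for every $\Pi$.
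\end{lemma}
\begin{proof}
Given $W$, the mean of $B_\Pi\Pi Y$ is $WY^TY$, so the expectation is at least $\Tr(\E[W^TW](Y^TY)^2)$. By unitary invariance $\E[W^TW]$ is diagonal, and its trace is $\theta$. Each diagonal entry of $(Y^TY)^2$ is at least $(n/2)^2$.
\end{proof}

\subsection{Fixed weights \& square roots of permutations}
We now bound $\|\K_Y\|$. The average of $\K_Y\K_Y^*$ over $Y$ is easy to compute, but its norm would only constrain relaxations chosen before $Y$ is drawn. We need the average of the norm. The following lemma provides it, by bounding the norm of a kernel by a {\em linear} function of that kernel.

\begin{lemma}\label{lem:fs}
Let $k:\perm\to\reals$ be such that the operator $(\mathcal T\psi)(\Pi)=\E_\Sigma k(\Sigma)\psi(\Pi\Sigma)$ on $L^2(\perm)$ is symmetric and positive semidefinite. Then $\|\mathcal T\|\le\E_\Sigma k(\Sigma^2)$.
\end{lemma}
\begin{proof}
Decompose the regular representation into irreducible orthogonal representations $\varrho_\lambda$, with characters $\chi_\lambda$. Then $\mathcal T$ is a direct sum of copies of the blocks $\hat k_\lambda=\E_\Sigma k(\Sigma)\varrho_\lambda(\Sigma)$, which are therefore positive semidefinite. Counting each type $\lambda$ once,
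\[
\|\mathcal T\|=\max_\lambda\|\hat k_\lambda\|\le\sum_\lambda\Tr\hat k_\lambda=\E_\Sigma\Big[k(\Sigma)\sum_\lambda\chi_\lambda(\Sigma)\Big].
\]
All complex irreducible representations of the symmetric group can be realized over the reals. By the Frobenius--Schur theorem \citep[Ch.\,4]{Isaa76}, $\sum_\lambda\chi_\lambda(\Sigma)$ is thus the number of square roots of $\Sigma$ in $\perm$.
\end{proof}

What remains is to count orbits, much as in low degree bounds for correlated random graphs \citep{Ding23}. We use Mehler's formula \citep[Ch.\,4]{Jans97}: if $\|A\|\le1$, the map sending $\phi$ to $x\mapsto\E_\xi\phi(Ax+(\idm-AA^T)^{1/2}\xi)$ preserves Hermite degrees, and acts in degree $j$ as $\Sym^j(A^T)$ under the standard isometry with symmetric tensors.

\begin{proposition}\label{prop:kernel}
If $Y$ is standard Gaussian, then $\E_Y\|\K_Y\|^2\le2$.
\end{proposition}
\begin{proof}
Let $(h_\alpha)$ be the orthonormal Hermite basis on $\reals^{d\times n}$. The operator $\K_Y\K_Y^*$ has kernel
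\[
K_Y(\Pi,\Pi')=\sum_{|\alpha|\le D}(\K_Yh_\alpha)(\Pi)\,(\K_Yh_\alpha)(\Pi').
\]
The matrix $B_{\Sigma\Pi}$ has the law of $B_\Pi\Sigma^T$, and permuting columns permutes the $h_\alpha$ of each degree. Hence $K_Y(\Sigma\Pi,\Sigma\Pi')=K_Y(\Pi,\Pi')$, and Lemma~\ref{lem:fs} gives, for every $Y$,
\begin{equation}\label{eq:linear}
\|\K_Y\|^2\le\E_\Sigma K_Y(\idm,\Sigma^2).
\end{equation}

Apply Mehler's formula to the linear maps $A:Y\mapsto WY^T$ and $A':Y\mapsto W'(\Sigma Y)^T$. The product $AA'^T$ sends $B$ to $WW'^TB\Sigma$, so with $\Xi=WW'^T$ we get
\[
\E_YK_Y(\idm,\Sigma)=\sum_{j=0}^D\E_{W,W'}\Tr\Sym^j(\Xi\otimes\Sigma^T).
\]
For any square matrix $H$, we have $\Tr\Sym^jH=\frac1{j!}\sum_\sigma\prod_\ell\Tr(H^\ell)$, where $\sigma$ runs over the permutations of $j$ elements and $\ell$ over the cycle lengths of $\sigma$, with multiplicity. Here $\Tr((\Xi\otimes\Sigma^T)^\ell)=\Tr(\Xi^\ell)\Tr(\Sigma^\ell)$ and $\Tr(\Sigma^\ell)\ge0$. H\"older's inequality with exponents $j/\ell\le D$ and Lemma~\ref{lem:trace} give $\E\prod_\ell|\Tr(\Xi^\ell)|\le32^{-j}$. Therefore
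\begin{equation}\label{eq:avg}
\E_YK_Y(\idm,\Sigma)\le\sum_{j=0}^D32^{-j}\Tr\Sym^j\Sigma .
\end{equation}

Now $\Tr\Sym^j\Sigma$ is the number of nonnegative integer vectors $a$ with $\ones^Ta=j$ and $\Sigma a=a$. Summing over pairs of nonnegative integer vectors with sum $j$,
\[
\E_\Sigma\Tr\Sym^j(\Sigma^2)=\sum_{(a,b)}\Prob[\Sigma a=b,\ \Sigma b=a].
\]
Each probability is either zero or the reciprocal of the size of the orbit of $(a,b)$ under $\perm$. The sum is thus at most the number of orbits. An orbit is determined by a list of the nonzero pairs $(a_i,b_i)$, which can be written as a word of length $2j$ in two letters, cut into consecutive pieces. There are at most $2^{2j}\cdot2^{2j}=16^j$ of these. Combining this with~\eqref{eq:linear} and~\eqref{eq:avg} gives $\E_Y\|\K_Y\|^2\le\sum_j2^{-j}\le2$.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{th:main}}
For each integer $2\le N\le3n$, take $D$ and $\rho$ from Proposition~\ref{prop:smooth} and form the corresponding map $\K_Y$. By Proposition~\ref{prop:kernel} and Markov's inequality, all these maps satisfy $\|\K_Y\|\le n^2$, except with probability $6n^{-3}$. This event and (Y1)--(Y3) hold together with probability at least $1-1/n$. Fix such a $Y$ from now on.

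Consider a relaxation of size at most $R$ with finite gap $\gamma$, and let $N=\lceil3\log R\rceil$. Define
\[
\tau(B)=\gamma\beta+\gamma\,(\OPT(B^TB)-\beta)_+\ \ge\ \SDP(B^TB),\qquad F_\Pi(B)=\|B\Pi Y\|_F^2 .
\]
Let $Q(B)\succeq0$ be the solution of least Frobenius norm of $\tau(B)-F_\Pi(B)=\Tr(Q(B)Z_\Pi)$, $\Pi\in\perm$, given by Lemma~\ref{lem:fact}. It is a semialgebraic, hence measurable, function of $B$, and $\|Q\|_{L^2}\le\|\tau\|_{L^2}\le2\gamma\beta$.

Let $S$ be the polynomial from Proposition~\ref{prop:smooth}. Write $(\cdot)^{\le D}$ for the orthogonal projection on polynomials of degree at most $D$, and let $E=S-(U_\rho Q)^{\le D}=(S-U_\rho Q)^{\le D}$. Since $R'\le2R$,
\[
\|E\|_{L^2}\le4\sqrt{2R}\,e^{-N}\gamma\beta .
\]
Both $S(B)$ and $Z_\Pi$ are positive semidefinite, and $U_\rho F_\Pi$ has degree two. Applying $\K_Y$ entrywise, we obtain
\begin{align*}
0&\le\E_\Pi\Tr\big(Z_\Pi(\K_YS)(\Pi)\big)\\
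&=\E_\Pi\big(\K_Y(U_\rho\tau)^{\le D}\big)(\Pi)-\E_\Pi(\K_YU_\rho F_\Pi)(\Pi)+\E_\Pi\Tr\big(Z_\Pi(\K_YE)(\Pi)\big).
\end{align*}
We bound the three expectations in turn. By Lemma~\ref{lem:null}, the first is at most $\gamma\beta+\gamma\|\K_Y\|n^{-2}\le2\gamma\beta$. Since $U_\rho F_\Pi=\rho^2F_\Pi+(1-\rho^2)d\|Y\|_F^2$, Lemma~\ref{lem:value} shows that the second is at least $\rho^2\theta n^2/4$. For the third, $\|Z_\Pi\|_F\le2R$, $\|\K_Y\|\le n^2\le\sqrt R$ and $e^{-N}\le R^{-3}$, so it is at most
\[
2R\,\|\K_Y\|\,\|E\|_{L^2}\le12\gamma\beta/R\le\gamma\beta .
\]
It follows that $3\gamma\beta\ge\rho^2\theta n^2/4$. Using~\eqref{eq:theta} and the bounds on $D$ and $\rho$,
\[
\gamma\ge\frac c{\log n\,\log^2N}\min\Big\{p,\ \frac np,\ \sqrt{\frac n{N\log^2N}}\Big\}\ge\frac{c\,\Gamma(n,p,R)}{\log n\,(\log\log R)^3}.
\]
This completes the proof of Theorem~\ref{th:main}.\qed

\section{Applications}\label{s:apps}

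\subsection{SDP relaxations \& general convex objectives}
The relaxation (SDP1) of \citet{Foge13} maximizes $\Tr(\mathcal AZ)$, for $\mathcal A\succeq0$, subject to $Z\succeq zz^T$, $Z\ge0$ and $\diag(Z)=z$, where $z$ is a vectorized doubly substochastic matrix. Their Proposition~6.2 bounds its gap by $O(n)$, or $O(\sqrt n)$ after taking square roots.

On general $\mathcal A\succeq0$, this analysis is sharp. Take $a\in\{\pm1\}^n$, $u=a\otimes a$ and $\mathcal A=uu^T$, so that the optimum is $n^2$. The pair $z=\ones/n$, $Z=(\ones\ones^T+uu^T)/(2n)$ is feasible for $n\ge2$, and has value at least $n^3/2$. Any improvement must therefore come from a different relaxation, and we can now say how much there is to gain. Definition~\ref{def:relax} extends verbatim to these objectives.

\begin{corollary}\label{cor:general}
Let $n$ be large and $n^4\le R\le e^n$. Among relaxations of size at most $R$ for maximizing $\vect(\Pi)^T\mathcal A\vect(\Pi)$ over $\perm$, the best gap over all $\mathcal A\succeq0$ lies between
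\[
\frac c{\log n\,(\log\log R)^3}\sqrt{\frac n{\log R}}\qquad\mbox{and}\qquad C\sqrt{\frac{n\log n}{\log R}}.
\]
\end{corollary}
\begin{proof}
The upper bound is Proposition~\ref{prop:lp}. For the lower bound, restrict to $\mathcal A=YY^T\otimes M$, where $Y$ satisfies the conclusion of Theorem~\ref{th:main} with $p=\lceil\sqrt n\rceil$.
\end{proof}

After taking square roots, the linear program~\eqref{eq:lp} with $t=1$ has ratio $O(n^{1/4})$, and every relaxation of size $\exp(n^{o(1)})$ has ratio at least $n^{1/4-o(1)}$.

\subsection{Laplacian objectives}
In seriation one minimizes $f_A(\Pi)=\Tr(Y^T\Pi^TL_A\Pi Y)$, where $A$ is symmetric and nonnegative and $L_A=\diag(A\ones)-A$. A relaxation is defined as before, with an infimum in place of the supremum, and returns a lower bound $\ell(A)$. We measure its error against the range of the objective, which is unaffected by shifts.

\begin{corollary}\label{cor:lap}
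Suppose that a relaxation of size $R$ satisfies, for all symmetric nonnegative $A$,
\[
\min_{\perm}f_A-\ell(A)\le\epsilon\,\big(\max_{\perm}f_A-\min_{\perm}f_A\big).
\]
Then $\epsilon\ge(\gamma_Y(R+n^2)-5)/4$.
\end{corollary}
\begin{proof}
Given $M=B^TB$, let $M_0=PMP$ and choose $\lambda$ so large that $A=M_0+\lambda P_0$ is nonnegative. Then $L_A=\lambda P-M_0$, so $f(M_0,\Pi)=\lambda\|PY\|_F^2-f_A(\Pi)$. The relaxation thus bounds $f(M_0,\cdot)$ by $(1+\epsilon)\OPT(M_0)$.

The identity $B\Pi Y=BP\Pi Y+BP_0Y$ shows that $\OPT(M_0)\le4\,\OPT(M)$, and that $f(M,\Pi)-f(M_0,\Pi)$ agrees on $\perm$ with an affine function of $\Pi$. This function is at most $\OPT(M)$ on $\mathcal D$. Taking the product of the feasible set with $\mathcal D$ gives a relaxation of~\eqref{eq:pb} with size $R+n^2$ and gap at most $4(1+\epsilon)+1$.
\end{proof}

For Gaussian weights with $p=\lceil\sqrt n\rceil$, with high probability, every polynomial size relaxation therefore errs on some similarity matrix by at least $n^{1/2-o(1)}$ times the entire range of the objective.

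\section{Appendix}

We prove Proposition~\ref{prop:smooth} here. Averaging the square root of $Q$ produces a square of low degree, a device used in \citep{Hopk17}. As in \citep{Boun26}, we write the smoothed function as a sum of such squares and a positive semidefinite remainder. We split off remainders on dyadic time scales, which keeps the degree nearly linear in $N$. Write $T_s=U_{e^{-s}}$, so that $T_sT_{s'}=T_{s+s'}$, and let $\mass(Q)=\E\Tr Q$.

\subsection{Splitting a square}
Let $H(x,\omega)$ be a square integrable $R\times R$ matrix function of $x$ and of an auxiliary Gaussian vector $\omega$. We write $[H](x)=\E_\omega HH^T$. Let $\nu_H(k)$ be the squared $L^2$ norm of the component of $H$ with Hermite degree $k$ in $x$, so that $\sum_k\nu_H(k)=\mass([H])$.

Given a time $s>0$ and a threshold $b\ge0$, let $q=1-e^{-2s}$ and $\tilde H(x,\omega,\xi)=H(e^{-s}x+\sqrt q\,\xi,\omega)$. We {\em split} $\tilde H=H'+H''$, where $H'$ collects the components of Hermite degree at most $b$ in $\xi$, and we regard $(\omega,\xi)$ as the new auxiliary variable.

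\begin{lemma}\label{lem:split}
We have $T_s[H]=[H']+[H'']$, and for every $\kappa$,
\[
\mass([H''])=\sum_k\nu_H(k)\Prob[\Bin(k,q)>b],\qquad\sum_{k>\kappa}\nu_{H'}(k)\le\sum_{k>\kappa}\nu_H(k)\Prob[\Bin(k,q)\le b].
\]
If moreover $H=Q^{1/2}$ for a square integrable $Q(x)\succeq0$, then $\|[H'']\|_{L^2}\le\|Q\|_{L^2}/\sqrt2$.
\end{lemma}
\begin{proof}
The first identity is orthogonality in $\xi$. By the addition formula for Hermite polynomials, the component of $\tilde H$ with degree $i$ in $\xi$ and $k-i$ in $x$ has squared norm $\nu_H(k)\binom kiq^i(1-q)^{k-i}$. This gives the two displayed relations.

For the last claim we use, for $X_1,X_2\succeq0$, the inequality $\|(X_1-X_2)^2\|_F\le\|X_1^2-X_2^2\|_F$. It follows from the argument of \citet{Powe70}. In a basis where $X_1-X_2=\diag(\lambda)$, the diagonal entries of $X_1^2-X_2^2$ are $\lambda_i(X_1+X_2)_{ii}$, and $(X_1+X_2)_{ii}\ge|\lambda_i|$.

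Fix $x$, and let $X_1,X_2$ be the values of $\tilde H$ at two independent copies of $\xi$. Since $H''$ contains no component of degree zero in $\xi$,
\[
0\preceq[H'']\preceq\E(X_1-\E X_1)^2=\tfrac12\E(X_1-X_2)^2 .
\]
The Frobenius norm is monotone on $\symm_R^+$, so $\|[H'']\|_F^2\le\frac14\E\|X_1^2-X_2^2\|_F^2\le\frac12\E\|X_1^2\|_F^2$. We conclude by averaging over $x$.
\end{proof}

\subsection{Approximation in $L^1$}
Let $J$ be the integer with $20N\le2^J<40N$, and set
\[
h=2^{-J},\qquad\kappa=960(J+1)^22^J,\qquad D=4\kappa .
\]
Let $\mathcal C$ be the cone of matrix polynomials of degree at most $D$ with values in $\symm_R^+$, and let $\dist(\cdot)$ be the $L^1$ distance to $\mathcal C$. This distance is subadditive. It does not increase under $T_s$, which preserves $\mathcal C$ and contracts $L^1$.

\begin{lemma}\label{lem:l1}
Every square integrable $Q$ with values in $\symm_R^+$ satisfies $\dist(T_4Q)\le e^{-2N}\sqrt R\,\|Q\|_{L^2}$.
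\end{lemma}
\begin{proof}
Let $\kappa_j=\kappa(1+j/(J+1))$. For $0\le j\le J$, define
\[
q_j=1-e^{-2^{j+1}h}\ge2^{j-1}h,\qquad b_j=q_j(\kappa_j+\kappa_{j+1})/2,\qquad\eta_j=e^{-10\cdot2^j}.
\]
The relative distance from $b_j$ to each of $q_j\kappa_j$ and $q_j\kappa_{j+1}$ is at least $1/(4(J+1))$, and $q_j\kappa/(48(J+1)^2)\ge10\cdot2^j$. Chernoff's bounds then give
\begin{equation}\label{eq:chernoff}
\Prob[\Bin(k,q_j)>b_j]\le\eta_j\ \mbox{ if }k\le\kappa_j,\qquad\Prob[\Bin(k,q_j)\le b_j]\le\eta_j\ \mbox{ if }k>\kappa_{j+1}.
\end{equation}

Start from $H_0=Q^{1/2}$. For $j=0,\ldots,J$, split $H_j$ with time $2^jh$ and threshold $b_j$, and set $H_{j+1}=H_j'$ and $Q_j=[H_j'']$. With $t_j=2^{j+1}-1$, we have $0\preceq Q_j\preceq T_{t_jh}Q$ and $\mass([H_j])\le\mass(Q)$. For every integer $u\ge t_J$,
\begin{equation}\label{eq:decomp}
T_{uh}Q=T_{(u-t_J)h}[H_{J+1}]+\sum_{j=0}^JT_{(u-t_j)h}Q_j .
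\end{equation}
Lemma~\ref{lem:split} and~\eqref{eq:chernoff} show that
\begin{equation}\label{eq:tail}
\sum_{k>\kappa_{j+1}}\nu_{H_{j+1}}(k)\le\eta_j\mass(Q),
\end{equation}
and in turn that $\mass(Q_j)\le(\eta_{j-1}+\eta_j)\mass(Q)$ for $j\ge1$.

The first remainder has a smaller $L^2$ norm than $Q$, while the others have a smaller mass. We track both through
\[
\Phi(Q)=\big(\mass(Q)\,\sqrt R\,\|Q\|_{L^2}\big)^{1/2},
\]
which satisfies $\|Q\|_{L^1}\le\mass(Q)\le\Phi(Q)\le\sqrt R\,\|Q\|_{L^2}$. Neither mass nor norm increases from $Q$ to $Q_j$, so
\[
\Phi(Q_0)\le2^{-1/4}\Phi(Q),\qquad\Phi(Q_j)\le\sqrt{2\eta_{j-1}}\,\Phi(Q)\quad\mbox{for }j\ge1 .
\]
Let $\hat H$ be the part of $H_{J+1}$ of degree at most $\kappa_{J+1}=2\kappa$ in $x$. Then $[\hat H]\in\mathcal C$, and Cauchy--Schwarz together with~\eqref{eq:tail} gives $\|[H_{J+1}]-[\hat H]\|_{L^1}\le2\sqrt{\eta_J}\mass(Q)$.

Let $\varepsilon(u)\le1$ be the supremum of $\dist(T_{uh}Q)/\Phi(Q)$ over all nonzero $Q$ as in the statement. For $u\ge t_J$, equation~\eqref{eq:decomp} yields
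\[
\varepsilon(u)\le2\sqrt{\eta_J}+2^{-1/4}\varepsilon(u-1)+\sum_{j=1}^J\sqrt{2\eta_{j-1}}\,\varepsilon(u-t_j).
\]
We claim that $\varepsilon(u)\le\exp(-(u-2^{J+1})/20)$ for $0\le u\le2^{J+2}$. This is clear for $u\le2^{J+1}$. For larger $u$, by induction, the right-hand side above divided by the claimed bound is at most
\[
2e^{-4.9\cdot2^J}+2^{-1/4}e^{1/20}+\sqrt2\sum_{j\ge1}e^{-2.4\cdot2^j}\le0.02+0.89+0.02<1 .
\]
At $u=2^{J+2}$ we have $uh=4$ and $\varepsilon(u)\le e^{-2^J/10}\le e^{-2N}$.
\end{proof}

\subsection{From $L^1$ to $L^2$}
We finish with Gaussian hypercontractivity \citep[Ch.\,5]{Jans97}. It states that $\|U_\rho F\|_{L^2}\le\|F\|_{L^{1+\rho^2}}$, and that $\|F\|_{L^4}\le3^{D/2}\|F\|_{L^2}$ for polynomials of degree at most $D$. Both bounds extend to matrix functions, the first because $\|U_\rho F\|_F\le U_\rho\|F\|_F$ pointwise, and the second by Minkowski's inequality. By H\"older's inequality, the second implies $\|F\|_{L^2}\le3^D\|F\|_{L^1}$.

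\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Scale $Q$ so that $\sqrt R\,\|Q\|_{L^2}=1$. By Lemma~\ref{lem:l1}, there is $S_0\in\mathcal C$ such that $E=T_4Q-S_0$ satisfies $\|E\|_{L^1}\le2e^{-2N}$. Then $\|S_0\|_{L^1}\le2$, so $\|E\|_{L^2}\le1+2\cdot3^D\le3^{D+1}$.

Let $\rho_0^2=N/(10D)$. Interpolating $L^{1+\rho_0^2}$ between $L^1$ and $L^2$ puts weight $2\rho_0^2/(1+\rho_0^2)\le2\rho_0^2$ on $L^2$. Since $e^{2N}3^{D+1}\le e^{5D}$,
\[
\|U_{\rho_0}E\|_{L^2}\le\|E\|_{L^{1+\rho_0^2}}\le2e^{-2N}\big(e^{2N}3^{D+1}\big)^{2\rho_0^2}\le2e^{-N}.
\]
We take $S=U_{\rho_0}S_0\in\mathcal C$ and $\rho=e^{-4}\rho_0$. By construction $N\le D\le CN\log^2N$, hence $\rho\ge c/\log N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adams and Johnson(1994)]{Adam94}
W.~P. Adams and T.~A. Johnson. Improved linear programming-based lower bounds for the quadratic assignment problem. In {\em Quadratic Assignment and Related Problems}, DIMACS Series 16, 1994.

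\bibitem[Arora et~al.(2002)]{Aror02}
S.~Arora, A.~Frieze and H.~Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. {\em Mathematical Programming}, 92, 2002.

\bibitem[arXiv:2612.35578(2026)]{Boun26}
Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578, 2026.

\bibitem[Bandeira et~al.(2020)]{Band20}
A.~S. Bandeira, D.~Kunisky and A.~S. Wein. Computational hardness of certifying bounds on constrained PCA problems. In {\em ITCS}, 2020.

\bibitem[Barak et~al.(2016)]{Bara16}
B.~Barak, S.~B. Hopkins, J.~Kelner, P.~K. Kothari, A.~Moitra and A.~Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. In {\em FOCS}, 2016.

\bibitem[Berstein and Onn(2008)]{Bers08}
Y.~Berstein and S.~Onn. Nonlinear bipartite matching. {\em Discrete Optimization}, 5, 2008.

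\bibitem[Bri\"et et~al.(2015)]{Brie15}
J.~Bri\"et, D.~Dadush and S.~Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. {\em Mathematical Programming}, 153, 2015.

\bibitem[Chan et~al.(2016)]{Chan16}
S.~O. Chan, D.~Papailiopoulos and A.~Rubinstein. On the approximability of sparse PCA. In {\em COLT}, 2016.

\bibitem[Ding et~al.(2023)]{Ding23}
J.~Ding, H.~Du and Z.~Li. Low-degree hardness of detection for correlated Erd\H{o}s--R\'enyi graphs. Preprint, 2023.

\bibitem[Dym et~al.(2017)]{Dym17}
N.~Dym, H.~Maron and Y.~Lipman. DS++: a flexible, scalable and provably tight relaxation for matching problems. arXiv:1705.06148, 2017.

\bibitem[Even et~al.(2024)]{Even24}
M.~Even, L.~Ganassali, J.~Maier and L.~Massouli\'e. Aligning embeddings and geometric random graphs: informational results and computational approaches for the Procrustes--Wasserstein problem. In {\em NeurIPS}, 2024.

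\bibitem[Fogel et~al.(2013)]{Foge13}
F.~Fogel, R.~Jenatton, F.~Bach and A.~d'Aspremont. Convex relaxations for permutation problems. arXiv:1306.4805, 2013.

\bibitem[Goemans(2015)]{Goem15}
M.~X. Goemans. Smallest compact formulation for the permutahedron. {\em Mathematical Programming}, 153, 2015.

\bibitem[Gouveia et~al.(2013)]{Gouv13}
J.~Gouveia, P.~A. Parrilo and R.~R. Thomas. Lifts of convex sets and cone factorizations. {\em Mathematics of Operations Research}, 38, 2013.

\bibitem[Hopkins et~al.(2017)]{Hopk17}
S.~B. Hopkins, P.~K. Kothari, A.~Potechin, P.~Raghavendra, T.~Schramm and D.~Steurer. The power of sum-of-squares for detecting hidden structures. In {\em FOCS}, 2017.

\bibitem[Isaacs(1976)]{Isaa76}
I.~M. Isaacs. {\em Character Theory of Finite Groups}. Academic Press, 1976.

\bibitem[Janson(1997)]{Jans97}
S.~Janson. {\em Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

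\bibitem[Kothari and Lin(2026)]{Koth26}
P.~K. Kothari and A.~D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem[Lee et~al.(2015)]{Lee15}
J.~R. Lee, P.~Raghavendra and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In {\em STOC}, 2015.

\bibitem[Lim and Wright(2014)]{Lim14}
C.~H. Lim and S.~J. Wright. Sorting network relaxations for vector permutation problems. arXiv:1407.6609, 2014.

\bibitem[Makarychev et~al.(2014)]{Maka14}
K.~Makarychev, R.~Manokaran and M.~Sviridenko. Maximum quadratic assignment problem: reduction from maximum label cover and LP-based approximation algorithm. arXiv:1403.7721, 2014.

\bibitem[Meckes and Meckes(2013)]{Meck13}
E.~Meckes and M.~Meckes. Spectral measures of powers of random matrices. {\em Electronic Communications in Probability}, 18, 2013.

\bibitem[Nagarajan and Sviridenko(2009)]{Naga09}
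V.~Nagarajan and M.~Sviridenko. On the maximum quadratic assignment problem. {\em Mathematics of Operations Research}, 34, 2009.

\bibitem[Naor et~al.(2014)]{Naor14}
A.~Naor, O.~Regev and T.~Vidick. Efficient rounding for the noncommutative Grothendieck inequality. {\em Theory of Computing}, 10, 2014.

\bibitem[Nesterov(1998)]{Nest98}
Y.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. {\em Optimization Methods and Software}, 9, 1998.

\bibitem[OpenAI(2026)]{Open26}
OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, \texttt{github.com/openai/math}, October 2026.

\bibitem[Powers and St{\o}rmer(1970)]{Powe70}
R.~T. Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. {\em Communications in Mathematical Physics}, 16, 1970.

\bibitem[Sherali and Adams(1990)]{Sher90}
H.~D. Sherali and W.~P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. {\em SIAM Journal on Discrete Mathematics}, 3, 1990.

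\end{thebibliography}

\end{document}
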